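# Hard reverse convex test problems on centrally symmetric polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized algorithm is presented which equips a given centrally symmetric polytope, of large dimension compared with the logarithm of its number of facets, with a linear objective and one concave quadratic constraint. A global optimum of the resulting problem is known. If one-way functions secure against polynomial-size circuits exist, these problems defeat every polynomial-time method, on every sequence of such polytopes of polynomial encoding length. We also prove that a polytope in $\mathbb R^n$ given by $m$ inequalities $|a_i^Tx|\le 1$ is mapped exactly onto a cube by some $\Omega(n/\ln^2(5m/n))$ of its rows, and that the exponent 2 is best possible. Once such rows are supplied, every unconstrained 0–1 quadratic program of about that size becomes a reverse convex program on the polytope.

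## 1. Introduction

A linear program with one additional constraint $g(x)\le0$, where $g$ is concave, is the simplest reverse convex program. Hillestad and Jacobsen [12] showed that an optimum can be found on an edge of the polytope, but the edges may be exponentially numerous. To evaluate algorithms in high dimension, one therefore needs problems whose optimum is known by construction.

Sung and Rosen [21] constructed concave minimization problems of this kind, and Pardalos [17] treated indefinite objectives. Subsequently, Ben Saad and Jacobsen [6] adapted the method to reverse convex programs. They enclose part of a given polytope in a parallelotope and pass an ellipsoid through its corners. Exactly one corner belongs to the polytope, and this corner is optimal. However, the optimal edge can be read from the matrix which defines the ellipsoid. Moshirvaziri [16] later gave a construction which starts from a cube. None of these constructions comes with a proof of difficulty.

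Complexity theory offers complementary information. Abadi et al. [1] and Sanchis [20] studied the generation of solved instances, and it is well known that one-way functions yield difficult ones. The penalty device of Raghavachari [19] transfers such instances to concave minimization over a cube; see also Bodlaender et al. [7]. In these reductions, however, the polytope is chosen to suit the proof. They do not say whether difficult problems exist on a polytope which is prescribed, as it is in [6].

Some polytopes, such as simplices, carry no difficult problems. We show that, under standard complexity assumptions, there are no such exceptions among centrally symmetric polytopes of polynomial encoding length. Let the polytope have $m$ pairs of constraints in $\mathbb R^n$.

- Theorem 1 gives a generator which runs in expected polynomial time and always knows a global optimum. Solving its problems is as hard as inverting a prescribed Boolean circuit whose size is of order $(n/\ln^2 m)^{1/4}$. The optimal value equals the linear programming bound, and the difficulty lies in attaining it.
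- Theorem 2 shows that some $\Omega(n/\ln^2(5m/n))$ rows of the constraint matrix map the polytope onto a cube, so that *every* corner is attained. This is an existence theorem; we do not know how to find the rows in polynomial time.
- Theorem 3 uses these rows to embed arbitrary unconstrained 0–1 quadratic programs, with the reverse convex constraint binding. Under a nonuniform exponential time hypothesis, edge search is then optimal up to a constant in the exponent on every symmetric family of polynomial encoding length with $m=O(n)$.

Theorem 2 has several antecedents. Figiel, Lindenstrauss and Milman [9] and Barvinok [5] showed that symmetric polytopes with few facets have many vertices. Results of Elton [8] and James [13] produce approximate cubes. The closest work known to us is the topological form of the inequality of [9] due to Frick, Hosseini, Vasileuski and coauthors [10], which we cite from memory. The use of Morse theory and a trace estimate in lemma 4 should be credited to that work. As we recall it, it includes a bound in terms of VC dimension which would give theorem 2 with $\ln^3m$ in place of $\ln^2(5m/n)$. Our proofs do not rely on it.

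## 2. Definitions

Let
$$P=\{x\in\mathbb R^n : |a_i^Tx|\le1,\ i=1,\dots,m\}.$$
Every full-dimensional centrally symmetric polytope has this form after a translation. The problems to be constructed are
$$\min\{c^Tx : x\in P,\ g(x)\le0\},\tag{1}$$
where $g$ is a concave quadratic, not necessarily strictly concave.

**DEFINITION 1**

A *pattern* on $I\subseteq\{1,\dots,m\}$ is a vector $\sigma\in\{-1,1\}^I$. It is *attained* if some $x\in P$ has $a_i^Tx=\sigma_i$ for all $i\in I$. The set $I$ is *free* if all its patterns are attained. The largest size of a free set is denoted by $\kappa(P)$.

By convexity, $I$ is free exactly when $x\mapsto(a_i^Tx)_{i\in I}$ maps $P$ onto $[-1,1]^I$. For bounded $P$ we have $1\le\kappa(P)\le n$.

**DEFINITION 2**

For $R(z)=r_0+\sum_jr_jz_j+\sum_{j<l}r_{jl}z_jz_l$ on $\mathbb R^k$, let $\|R\|$ be the sum of the absolute values of the coefficients, and put
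$$f_R(z)=R(z)+\sum_{j<l}|r_{jl}|\Big(1-\frac{z_j^2+z_l^2}{2}\Big).$$

The pair $j,l$ contributes $|r_{jl}|(1-(z_j\mp z_l)^2/2)$ to $f_R$. Hence $f_R$ is concave, and on $[-1,1]^k$
$$|f_R(z)|\le\|R\|,\qquad |f_R(z)-f_R(z')|\le4\|R\|\,\|z-z'\|_\infty.\tag{2}$$
Moreover, $f_R\ge R$ on the cube, with equality at the corners. Since $R$ is affine in each variable, rounding one coordinate at a time turns any $z\in[-1,1]^k$ into a corner $\bar z$ with
$$R(\bar z)\le R(z)\le f_R(z).\tag{3}$$

**DEFINITION 3**

Let $h$ be a circuit of NAND gates with $k$ wires, counting inputs and gate outputs, and with at least one wire designated as an output. Let $v$ be a target value for the outputs. Represent wire $j$ by $\xi_j=(1+z_j)/2$.

For a gate with inputs $\xi,\xi'$ and output $1-\eta$, form the penalty $3\eta+\xi\xi'-2\eta\xi-2\eta\xi'$. For an output wire $\xi$, form $\xi$ if its target is 0 and $1-\xi$ otherwise. The sum of these penalties, with each $z_j^2$ replaced by 1, is denoted by $R_{h,v}$.

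At the corners, $R_{h,v}$ takes nonnegative integer values. Its zeros there are exactly the computations of $h$ with output $v$. We have $\|R_{h,v}\|\le9k$. Its constant term, being its mean over the corners, is at least $1/2$.

The following assumptions hold throughout.

1. $P$ is bounded and $n\ge2$. In particular, $m\ge n$.
2. In statements about computation, the data are rational.

The letters $C_0,C_1$ denote sufficiently large absolute constants, which we have not tried to make practical.

## 3. Statement of the algorithm

The input consists of $P$ and a circuit $h$ with $k$ wires, where
$$n\ge C_0k^4\ln^2(4m).\tag{4}$$
Put $\delta=1/(72k)$ and $q=8\ln(4m)/\delta$. For each of the $2m$ signed indices $j=(i,\sigma)$, with $\sigma=\pm1$, define
$$b_j=\sigma a_i,\qquad w_j(x)=\exp(b_j^Tx-q),\qquad W(x)=\sum_jw_j(x).$$

**Step I.** Choose an input $s$ of $h$ uniformly at random. Let $z^*\in\{-1,1\}^k$ represent its computation. Put $R=R_{h,h(s)}$ and $f=f_R$.

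**Step II.** Draw $X\in\mathbb R^n$ with density proportional to $e^{-W(x)}$. Let $j_0$ be the first signed index which maximizes $b_j^TX$, and put $c=-b_{j_0}$. Given $X$, draw $(i_1,\sigma_1),\dots,(i_k,\sigma_k)$ independently, choosing $j$ with probability $w_j(X)/W(X)$.

**Step III.** Discard the $\sigma_r$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_k$, and put $\pi_r(x)=\varepsilon_ra_{i_r}^Tx$.

**Step IV.** By linear programming, seek $x^*\in P$ with
$$c^Tx^*=-1,\qquad z_r^*\pi_r(x^*)\ge1-\delta\quad(r=1,\dots,k).$$
If there is none, return to Step II. Otherwise put $\omega=f(0)-1/2$ and
$$g(x)=f(\pi(x))-\tfrac12-\omega(1+c^Tx).$$
Publish $(c,g)$ and retain $x^*$.

The density in Step II is log-concave and has its maximum at the origin. It is within a factor $e$ of that maximum on $P$, and it decays doubly exponentially outside $2qP$. Also, $P$ lies between two balls whose radii have polynomial encoding length. The rounding and sampling methods of [14] therefore carry out Step II in polynomial time, with total variation error at most $1/10$. We fix such an implementation.

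To illustrate the steps, let $P$ be a cube. The coordinates of $X$ are then independent and roughly uniform on $[-q,q]$. Step II selects a few which lie near the ends of this interval, and distinct coordinates can be given arbitrary new signs. By contrast, in the hexagon $|x_1|,|x_2|,|x_1+x_2|\le1$, no two rows admit all four sign patterns. The next section shows that, under (4), the sampled rows of any $P$ behave nearly as those of the cube do.

## 4. Analysis of the algorithm

We first take Step II to be exact. Write $w_j=w_j(X)$, $W=W(X)$, $\mu_j=Ew_j$ and $\theta=EW$. By symmetry, $\mu_{(i,1)}=\mu_{(i,-1)}$.

**LEMMA 1**

For all numbers $t_j<1$,
$$E\exp\Big(\sum_jt_jw_j\Big)\le\prod_j(1-t_j)^{-\mu_j}.\tag{5}$$
Moreover, $\operatorname{Var}W\le\theta$ and $\theta\ge n/(2q)$.

*Proof*

Put $Z(u)=\int\exp(-\sum_je^{u_j}w_j(x))\,dx$. The integrand is log-concave jointly in $(x,u)$. By Prékopa's theorem [18], marginals of log-concave functions are log-concave, so $\ln Z$ is concave. Its gradient at 0 is $-\mu$, whence
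$$Z(u)/Z(0)\le\exp(-\mu^Tu).$$
Taking $u_j=\ln(1-t_j)$ gives (5). The second derivative of $\ln Z$ at 0 in the direction $(1,\dots,1)$ is $\operatorname{Var}W-\theta$, which is therefore nonpositive.

Integration by parts gives
$$n=E[X^T\nabla W(X)]=E\sum_jw_j(q+\ln w_j)\le q\theta+E[W\ln W].$$
By Jensen's inequality, $E[W\ln W]\le\theta\ln(EW^2/\theta)\le\theta\ln(\theta+1)$. If $\theta\le n$, then $\ln(\theta+1)\le q$, and so $n\le2q\theta$. If $\theta>n$, the last claim is immediate. □

**PROPOSITION 1**

For every $s$, each pass through Steps II–IV succeeds with probability at least $1/2$.

*Proof*

We first show that the signs $\sigma_r$ are nearly attained together, and then that they are nearly uniform given the selected rows.

Let $M=b_{j_0}^TX$. Almost surely, $X/M\in P$ and $c^TX/M=-1$. By (4) and lemma 1, for large $C_0$,
$$\theta\ge10^4k^3\ln(4m).\tag{6}$$
Chebyshev's inequality gives $\Pr(W<\theta/2)\le4/\theta$. Outside this event $W\ge1$, so $M\ge q-\ln(2m)\ge q/2$.

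The probability that any of the $k$ sampled indices has $b_j^TX<M-4\ln(4m)$ is at most $2mk(4m)^{-4}\le0.01$. Consequently, with probability at least $0.98$,
$$\sigma_ra_{i_r}^TX/M\ge1-\delta\qquad(r=1,\dots,k).\tag{7}$$

For $\tau\in\{-1,1\}^m$, put $S_\tau=\sum_i\tau_i(w_{(i,1)}-w_{(i,-1)})$. By (5), for $|t|\le1/2$,
$$Ee^{tS_\tau}\le(1-t^2)^{-\theta/2}\le e^{\theta t^2}.$$
Let $T$ be any fixed set of at most $(2m)^k$ sign vectors, and put $\nu=k\ln(4m)\ge\ln(2|T|)$. Summing the last inequality over $\pm T$ and applying Jensen's inequality gives $E\max_T|S_\tau|\le\nu/t+\theta t$ for $0<t\le1/2$. Take $t=\sqrt{\nu/\theta}$. Since $|S_\tau|\le W$, we obtain from (6)
$$E\max_{\tau\in T}\frac{|S_\tau|}{W}\le4\sqrt{\frac\nu\theta}+\frac4\theta\le\frac{0.05}{k}.\tag{8}$$

Fix $r$. Let $U$ consist of $j_0$, all the row indices $i_l$ with $l\ne r$, and $\sigma_1,\dots,\sigma_{r-1}$. It takes at most $(2m)^k$ values. For each value $u$, let $\tau^u_i$ be the sign of $E[\sigma_r\mid U=u,\,i_r=i]$, with $\tau_i^u=1$ when this is zero or undefined. Given $X$, the pair $(i_r,\sigma_r)$ is independent of $U$. Hence, by (8),
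$$E\big|E[\sigma_r\mid U,i_r]\big|=E[\sigma_r\tau^U_{i_r}]=E\frac{S_{\tau^U}}{W}\le\frac{0.05}{k}.$$

Replace $\sigma_k,\sigma_{k-1},\dots,\sigma_1$ in turn by independent uniform signs. Each replacement changes the joint law of $j_0$, the rows and the signs by at most $0.025/k$ in total variation.

By (7), with probability at least $0.98$ there is an $x\in P$ with $c^Tx=-1$ and $\sigma_ra_{i_r}^Tx\ge1-\delta$ for all $r$. For independent uniform signs, the probability is therefore at least $0.95$. The products $z_r^*\varepsilon_r$ are such signs. The sampling error costs at most a further $0.1$. □

Call $x\in P$ an *approximate solution* if $g(x)\le1/4$ and $c^Tx\le-1+1/(36k)$.

**THEOREM 1**

Under (4), the algorithm runs in expected polynomial time and has the following properties.

(i) The function $g$ is a concave quadratic, and the origin is an interior point of $P$ on the level surface $g=0$. The point $x^*$ is always a global optimum of (1), with value $-1$.

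(ii) Suppose a method finds an approximate solution of the published problem with probability $p$. Then one call of this method and polynomially many further operations find a preimage of $h(s)$, for uniform $s$, with probability at least $p/2$.

*Proof*

The expected number of passes is at most two. Concavity and $g(0)=0$ hold by construction. Since $f(z^*)=0$ and $\|\pi(x^*)-z^*\|_\infty\le\delta$, inequality (2) gives $f(\pi(x^*))\le36k\delta=1/2$. Thus $x^*$ is feasible. It is optimal because $c^Tx\ge-1$ on $P$.

For (ii), observe that $0\le\omega<9k$. An approximate solution therefore satisfies
$$f(\pi(x))\le\frac34+\frac{\omega}{36k}<1.$$
By (3) and integrality, it can be rounded to a zero of $R$, whose input wires give a preimage.

Given only $v=h(s)$, form $R_{h,v}$ and perform Steps II and III once. Form $g$ without the test in Step IV, and call the method. None of this requires $s$. For each $s$, the omitted test would succeed with probability at least $1/2$. Conditional on that event, the problem has the distribution produced by the algorithm for this $s$. Averaging over $s$ proves (ii). □

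**COROLLARY 1**

Assume that one-way functions secure against polynomial-size circuits exist. Let $P_n\subset\mathbb R^n$ be any sequence of polytopes as in section 2, of encoding length polynomial in $n$. Then $h$ can be chosen so that every randomized polynomial-time method finds an approximate solution with probability smaller than any inverse polynomial in $n$.

*Proof*

For some constant $\alpha>0$, the circuit of the one-way function on $\lfloor n^\alpha\rfloor$ bits satisfies (4) for all large $n$. Apply theorem 1. □

Some assumption of this kind is unavoidable: a method which inverts the map from the random bits of a generator to its published problem also recovers an optimum.

## 5. Projection onto a cube

We now pass from nearly attained patterns to attained ones. The proof has three parts. We map a sphere into the attained patterns. We then show that, if $\kappa(P)$ is small, a short list of sign vectors predicts all these patterns. Finally, we bound the dimension of a sphere which admits such a list.

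Write $\kappa=\kappa(P)$, $d=\lfloor n/2\rfloor$ and $\ell=\ln(5m/n)$. Let $Y$ be the set of $y\in\mathbb R^m$ such that $\|y\|_1=1$ and the pattern $\operatorname{sgn}y$ on the support of $y$ is attained.

**LEMMA 2**

There is a continuous odd map $\phi:S^d\to Y$ with $\|\phi(u)\|_\infty\le2/n$ for all $u$.

*Proof*

There are finitely many patterns, and $P$ is compact. Hence there is an $\epsilon\in(0,1)$ such that a pattern $\sigma$ on $I$ is attained whenever some $x\in P$ has $\sigma_ia_i^Tx\ge1-\epsilon$ for all $i\in I$. Put
$$v_i(x)=\operatorname{sgn}(a_i^Tx)\max\{0,|a_i^Tx|-1+\epsilon\}.$$
The map $v$ is continuous and odd, and $\|v(x)\|_\infty\le\epsilon$ on $P$.

Let $K$ be the union of the faces of $P$ of dimension at most $d$. At every point of $K$, at least $n-d\ge n/2$ rows are tight. Thus $\|v\|_1\ge\epsilon n/2$ on $K$, and $v/\|v\|_1$ maps $K$ into $Y$ with the required bound.

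As the $d$-skeleton of the sphere $\partial P$, the set $K$ is $(d-1)$-connected. For $1\le j\le d$, an odd map $S^{j-1}\to K$ therefore extends over a hemisphere of $S^j$, and then by oddness over all of $S^j$. Starting from two opposite vertices, we obtain an odd map $S^d\to K$. Compose it with $v/\|v\|_1$. □

For the next lemma we use a theorem of Haussler, Littlestone and Warmuth [11]. Let $\mathcal A\subseteq\{-1,1\}^I$, and suppose that no projection of $\mathcal A$ on more than $\kappa$ coordinates contains all sign vectors. Join two members of $\mathcal A$ when they differ in exactly one coordinate. Then the edges can be oriented so that every out-degree is at most $\kappa$. Its use for partial patterns follows Alon et al. [4].

**LEMMA 3**

There is a set $T\subseteq\{-1,1\}^m$ with $\ln(2|T|)\le4\kappa\ln(5m/\kappa)$ such that $\max_{\tau\in T}\tau^Ty\ge1/2$ for every $y\in Y$.

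*Proof*

For each $I$, fix an orientation as above for the attained patterns on $I$. Put $r=4\kappa$. Consider a multiset of $r$ signed indices which forms an attained pattern on a set $J$. Associate with it the following vector $\tau$.

For $i\in J$, let $\tau_i$ be the given sign. For $i\notin J$, consider the two extensions of the pattern to $J\cup\{i\}$. If exactly one is attained, use its sign at $i$. If both are attained, use the sign at the head of the edge between them. If neither is attained, put $\tau_i=1$.

Let $T$ be the set of these vectors. Since $\kappa\le m$,
$$2|T|\le2\binom{2m+r}{r}\le2\Big(\frac{6em}{4\kappa}\Big)^{4\kappa}\le\Big(\frac{5m}{\kappa}\Big)^{4\kappa}.$$

Given $y\in Y$, draw $r+1$ indices independently with probabilities $|y_i|$, and give them the signs of $y$. They form an attained pattern $\sigma$. Predict the sign of each draw using the vector $\tau$ associated with the other $r$ draws. An error at index $i$ requires that $i$ was drawn only once and that an edge leaves $\sigma$ in direction $i$. There are thus at most $\kappa$ errors.

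By exchangeability, the last draw is mispredicted with probability at most $\kappa/(r+1)<1/4$. The vector $\tau$ associated with the first $r$ draws therefore has $E[\tau^Ty]\ge1/2$. □

**LEMMA 4**

Let $T\subseteq\{-1,1\}^m$, and let $\phi:S^d\to\mathbb R^m$ be continuous and odd. Suppose that every $y$ in its image satisfies
$$\|y\|_1=1,\qquad\|y\|_\infty\le2/n,\qquad\max_{\tau\in T}\tau^Ty\ge1/2.$$
Then $d\le1224\,\ell\ln(2|T|)$.

*Proof*

Put $\beta=4\ln(2|T|)$, $\rho_i(y)=(y_i^2+m^{-2})^{1/2}$ and $\rho=\sum_i\rho_i$. Define smooth even functions on $\mathbb R^m$ by
$$\psi(y)=\sum_i\int_0^{y_i}\operatorname{arsinh}(mt)\,dt,\qquad H(y)=\frac1\beta\ln\Big(\frac1{|T|}\sum_{\tau\in T}\cosh(\beta\tau^Ty)\Big),$$
$$\Phi=\psi+\ell(\rho^2-1)-17\ell H.$$
Note that $\Phi(0)=0$.

On the image of $\phi$ we have
$$\psi\le\operatorname{arsinh}(2m/n)\le\ell,\qquad\rho\le2,\qquad H\ge\frac12-\frac{\ln(2|T|)}\beta=\frac14.$$
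Hence $\Phi\le-\ell/4$ there. Everywhere on $\mathbb R^m$ we have $\psi\ge0$ and $H\le\|y\|_1\le\rho$. Thus $\Phi<0$ implies $\rho^2-1<17\rho$, and so $\rho<18$.

We next bound the number of nonpositive eigenvalues of $\nabla^2\Phi$ on $\{\Phi<0\}$. With $D=\operatorname{diag}(\rho_i)$, we have $\nabla^2\psi=D^{-1}$. Since $\rho^2$ is convex,
$$D^{1/2}(\nabla^2\Phi)D^{1/2}\succeq \mathrm{Id}-B,\qquad B=17\ell\,D^{1/2}(\nabla^2H)D^{1/2}.$$
The matrix $\nabla^2H$ is $\beta$ times the covariance matrix of a distribution on $\pm T$. It is positive semidefinite, with diagonal entries at most $\beta$. Hence $B\succeq0$ and
$$\operatorname{tr}B\le17\ell\beta\rho<306\ell\beta.$$
At most $J=\lfloor306\ell\beta\rfloor$ eigenvalues of $B$ can be 1 or more. Therefore $\nabla^2\Phi$ has at least $m-J$ positive eigenvalues throughout $\{\Phi<0\}$.

By Sard's theorem, choose a regular value $\gamma\in(-\ell/4,0)$ of $\Phi$. The set $\{\Phi\le\gamma\}$ is a compact manifold with boundary. It contains the image of $\phi$ and omits the origin. Identifying $y$ with $-y$ gives a compact manifold with boundary $N$, on which $\Phi$ is defined.

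Perturb $\Phi$ on $N$, away from the boundary, to a Morse function. If the perturbation is sufficiently small in $C^2$, the count of positive eigenvalues persists, so every critical point has index at most $J$. By Morse theory [15], $N$ is homotopy equivalent to a cell complex with one $j$-cell for each critical point of index $j$. In particular, its cohomology vanishes in degrees above $J$.

Finally, $\phi$ and radial projection induce maps
$$\mathbb RP^d\longrightarrow N\longrightarrow\mathbb RP^{m-1}.$$
Their composition comes from an odd map of spheres. It therefore pulls back the generator of the first cohomology modulo 2 to the generator for $\mathbb RP^d$, whose $d$th power is nonzero. Thus $N$ has nonzero cohomology in degree $d$, and $d\le J$. □

**THEOREM 2**

Every bounded polytope $P=\{x\in\mathbb R^n:|a_i^Tx|\le1,\ i=1,\dots,m\}$ satisfies
$$\kappa(P)\ge\frac{n}{C_1\ln^2(5m/n)}.$$
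The exponent 2 cannot be replaced by a smaller one.

*Proof*

Put $t=n/\kappa\ge1$. Since $d\ge n/3$, lemmas 2–4 give
$$t\le14688\,\ell(\ell+\ln t)\le14688\,\ell(\ell+\sqrt t).$$
Hence $t\le C_1\ell^2$.

For the last statement we use a construction of Adiprasito, Avvakumov and Karasev [2]. In every dimension $p$, it gives a centrally symmetric polytope with at most $\exp((1/2+o(1))\sqrt p\ln p)$ vertices in which no proper face containing a vertex $v$ meets a proper face containing $-v$.

In the polar polytope, no facet meets two opposite facets, so $\kappa=1$. A product of $r$ copies has $n=rp$, $\kappa=r$ and $\ln(5m/n)\le p^{1/2+o(1)}$. Since $n/\kappa=p$, letting $p\to\infty$ excludes every exponent below 2. □

In dual terms, every $n$-dimensional quotient of $\ell_1^m$ contains an isometric copy of $\ell_1^k$ with $k\ge n/(C_1\ln^2(5m/n))$.

## 6. Test problems with a binding constraint

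A free set needs to be found only once for a given polytope. Afterwards, any solved unconstrained 0–1 quadratic program of suitable size can be transferred to that polytope.

**THEOREM 3**

Suppose a free set $\{i_0,\dots,i_k\}$ is given, and let $R\ne0$ be as in definition 2. Put
$$c=a_{i_0},\qquad\pi(x)=(a_{i_1}^Tx,\dots,a_{i_k}^Tx),\qquad g(x)=\frac{f_R(\pi(x))}{2\|R\|}-c^Tx.$$
Then the optimal value of (1) is
$$\min_{z\in\{-1,1\}^k}\frac{R(z)}{2\|R\|},$$
and every optimum has $g=0$. Optimal solutions of the two problems can be converted into each other in polynomial time.

*Proof*

If $x$ is feasible, (3) gives a corner $\bar z$ with
$$R(\bar z)\le f_R(\pi(x))\le2\|R\|\,c^Tx.$$
Conversely, let $z$ be a corner. Since the set is free and $|R(z)|\le\|R\|$, a linear program yields $x\in P$ with $\pi(x)=z$ and $c^Tx=R(z)/(2\|R\|)$. This point has $g(x)=0$. The optimal values therefore agree, and the displayed inequalities are equalities at an optimum. □

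**COROLLARY 2**

Assume the following nonuniform exponential time hypothesis: deciding the satisfiability of circuits with $k$ wires requires Boolean circuits of size $2^{\Omega(k)}$. Let $P_n$ be any sequence of polytopes as in section 2, of polynomial encoding length. Then deciding whether the optimal value of (1) on $P_n$ is at most zero, for data of polynomial length, requires circuits of size
$$2^{\Omega(n/\ln^2(5m/n))}.$$

*Proof*

Build a largest free set into the reduction. Apply theorem 3 to $R_{h,1}$, where $h$ has one output and $\kappa(P_n)-1$ wires. The optimal value is zero if $h$ is satisfiable, and positive otherwise. Theorem 2 gives the bound, since the reduction has polynomial size. □

For comparison, $P$ has at most $2^{n-1}\binom m{n-1}=2^{O(n\ln(5m/n))}$ edges. When $m=O(n)$, the lower bound and the cost of edge search are both $2^{\Theta(n)}$.

For worst-case hardness, bounded asymmetry suffices.

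**COROLLARY 3**

Fix $\lambda\ge1$. Let $Q_n=\{x\in\mathbb R^n:B_nx\le\mathbf 1\}$ be bounded and of polynomial encoding length, with $-Q_n\subseteq\lambda Q_n$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size circuits minimize all concave quadratics over $Q_n$.

*Proof*

Write $Q=Q_n$ and $P=Q\cap(-Q)$, so that $P\subseteq Q\subseteq\lambda P$. For large $n$, theorem 2 gives a linear map $\pi$ of $P$ onto a cube of dimension at least $\sqrt n$. Let $\|u\|_Q$ be half the length of the range of $u^T\pi(x)$ on $Q$. This is a norm, and
$$\|u\|_1\le\|u\|_Q\le\lambda\|u\|_1.$$

We apply the blocking argument of James [13]. Suppose $r^2$ unit vectors satisfy $\|\sum_jt_ju_j\|_Q\ge\alpha\|t\|_1$ for all $t$. Divide them into $r$ groups of $r$. Either one group satisfies this inequality with $\sqrt\alpha$, or each group has a combination of norm one whose coefficients have absolute sum at least $\alpha^{-1/2}$. In the latter case, these $r$ combinations satisfy the inequality with $\sqrt\alpha$.

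Fix $\epsilon>0$. Starting from $\alpha=1/\lambda$, a bounded number of repetitions gives $n^{\Omega(1)}$ unit vectors with $\alpha\ge1-\epsilon/2$. Rounding and renormalizing gives vectors of polynomial encoding length with $\alpha\ge1-\epsilon$.

Take any $r$ of these vectors, and shift the corresponding functionals to affine functions $z_j$ which map $Q$ onto $[-1,1]$. For any signs $\sigma_j$, the range of $\sum_j\sigma_jz_j$ lies in $[-r,r]$ and has length at least $2(1-\epsilon)r$. Hence each corner of $[-1,1]^r$ is within $\ell_1$-distance $2\epsilon r$ of $z(Q)$.

For a cubic graph on $r$ vertices, the function $-\frac14\sum_{\{j,l\}}(z_j-z_l)^2$, summed over the edges, is concave. On the cube it is 3-Lipschitz in $\ell_1$, and its minimum is minus the size of a maximum cut. Its minimum over $Q$ thus determines the maximum cut within $6\epsilon r$. A maximum cut has at least $3r/4$ edges, and approximating it within some constant factor on cubic graphs is NP-hard [3]. Taking $\epsilon$ small completes the proof. □

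## References

[1] M. Abadi, E. Allender, A. Broder, J. Feigenbaum and L.A. Hemachandra, On generating solved instances of computational problems, in: *CRYPTO '88*, Lecture Notes in Computer Science 403 (1990) 297–310.

[2] K. Adiprasito, S. Avvakumov and R. Karasev, A subexponential size triangulation of $\mathbb RP^n$, Combinatorica 42 (2022) 1–8.

[3] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, Theoret. Comput. Sci. 237 (2000) 123–134.

[4] N. Alon, S. Hanneke, R. Holzman and S. Moran, A theory of PAC learnability of partial concept classes, in: *Proc. 62nd IEEE Symposium on Foundations of Computer Science* (2021).

[5] A. Barvinok, A bound for the number of vertices of a polytope with applications, Combinatorica 33 (2013) 1–10.

[6] S. Ben Saad and S.E. Jacobsen, A level set algorithm for a class of reverse convex programs, Ann. Oper. Res. 25 (1990) 19–42.

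[7] H.L. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen, Computational complexity of norm-maximization, Combinatorica 10 (1990) 203–225.

[8] J. Elton, Sign-embeddings of $\ell_1^n$, Trans. Amer. Math. Soc. 279 (1983) 113–124.

[9] T. Figiel, J. Lindenstrauss and V.D. Milman, The dimension of almost spherical sections of convex bodies, Acta Math. 139 (1977) 53–94.

[10] F. Frick, K. Hosseini, A. Vasileuski and coauthors, preprints on the $\mathbb Z/2$-index of sign complexes and on a topological Figiel–Lindenstrauss–Milman inequality (2026). Cited from memory; bibliographic details not verified.

[11] D. Haussler, N. Littlestone and M.K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, Inform. and Comput. 115 (1994) 248–292.

[12] R.J. Hillestad and S.E. Jacobsen, Linear programs with an additional reverse convex constraint, Appl. Math. Optimization 6 (1980) 257–269.

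[13] R.C. James, Uniformly non-square Banach spaces, Ann. of Math. 80 (1964) 542–550.

[14] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.

[15] J. Milnor, *Morse Theory* (Princeton University Press, Princeton, NJ, 1963).

[16] K. Moshirvaziri, Construction of test problems for a class of reverse convex programs, J. Optimization Theory Appl. 81 (1994) 343–354.

[17] P.M. Pardalos, Generation of large-scale quadratic programs for use as global optimization test problems, ACM Trans. Math. Software 13 (1987) 133–137.

[18] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[19] M. Raghavachari, On connections between zero-one integer programming and concave programming under linear constraints, Oper. Res. 17 (1969) 680–684.

[20] L.A. Sanchis, On the complexity of test case generation for NP-hard problems, Inform. Process. Lett. 36 (1990) 135–140.

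[21] Y.Y. Sung and J.B. Rosen, Global minimum test problem construction, Math. Programming 24 (1982) 353–355.
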